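# Beating Chance in Grassmann Metric Learning Can Require Doubly Exponential Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric learning on Grassmann manifolds maps $p$-dimensional subspaces of $\mathbb R^D$ into $\mathbb R^d$ by a learned matrix and then re-orthonormalizes them. The generalization bound of Luo, Xu, Deng, and Huang depends on the conditioning of this last step. We show that, in the worst case, no learned matrix is both useful and moderately conditioned. For $2\le p<d\le D$ and $D\ge p+400$, we construct two-class data of polynomial bit size that some projection separates with a constant margin. On these data, every projection that orders 51% of the triplets correctly has condition number $2^{2^{\Omega(p(D-p))}}$. The top exponent has the optimal order for fixed $p$ and $d$. It is optimal up to a factor $O(\log p)$ when $d=O(p)$ and $D\ge2p$. For fixed $2\le p<d$, we also prove that distinguishing such separable data from data with best accuracy at most 51% is $\exists\mathbb R$-complete. For $p=1$, singly exponential conditioning suffices on separable data and the same problem is in NP.

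## Introduction

A video or an image set is often summarized by a linear subspace. Projection metric learning (Huang et al. 2015) seeks a matrix $\mathbf P$ under which the subspaces $\mathbf P^T\mathbf H_i$ are easier to classify. Robust LMNN (Luo et al. 2019) equips this model with a triplet loss, entrywise weights and a generalization bound whose leading term is proportional to $G_*/(\lambda^2\sqrt n)$. Here $\lambda$ is the regularization weight and $n$ is the sample size.

For Mahalanobis metrics, the corresponding constants are controlled by norms and dimensions (Verma and Branson 2015; Jain, Mason, and Nowak 2017). The constant $G_*$ is different. It is built from the inverses of the triangular factors in the QR decompositions of $\mathbf P^T\mathbf H_i$, so it depends on the learned matrix. To obtain an a priori guarantee, one would like to show that a good projection can always be replaced by a nearly as good one with moderate $G_*$. We prove that this is impossible, even if "good" means perfect with a margin and "nearly as good" means barely above chance.

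Doubly exponential quantities are familiar in geometric realization problems (Goodman, Pollack, and Sturmfels 1989). They often accompany completeness for $\exists\mathbb R$, the class of problems reducible to solving polynomial systems over the reals. Exact training of ReLU networks is $\exists\mathbb R$-complete (Bertschinger et al. 2023), although those authors suggest that approximate training may lie in NP. More recently, Stade (2026) proved a PCP theorem for $\exists\mathbb R$, which gives a constant gap, and Dorfer et al. (2026) studied such gaps for geometric problems. For Euclidean embeddings, beating chance on triplets is NP-hard under the Unique Games Conjecture (Arvanitakis, Chatziafratis, and Luo 2026). For Grassmann projections we obtain $\exists\mathbb R$-hardness with the entire gap from perfect accuracy to chance. The proof uses neither a conjecture nor a PCP theorem.

Several ingredients are borrowed. Repeated squaring is the standard way to turn approximate solutions into exact ones (Schaefer and Štefankovič 2017). Mixing equations through a univariate polynomial goes back to Håstad, Phillips, and Safra (1993). Bivariate encodings and vanishing-polynomial witnesses come from short PCPs (Polishchuk and Spielman 1994; Ben-Sasson and Sudan 2008). Slightly shifted copies with opposite labels are also a known device (e.g., Munteanu, Omlor, and Phillips 2026). The new work is to fit a whole system of equations into one determinant along one curve of subspaces, and to analyze arbitrary projections of that curve.

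**Our Contributions.**

- For $p\ge2$, we construct separable data on which beating chance requires conditioning that is doubly exponential in $p(D-p)$, the dimension of the input manifold (Theorem 1).
- We give a doubly exponential upper bound for all $p$, and a singly exponential one for $p=1$ (Theorem 2).
- For fixed $2\le p<d$, we prove that telling separable data from chance-level data is $\exists\mathbb R$-complete (Theorem 3). Corollary 1 gives the consequences for the LMNN objective.

## Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm of a matrix. For a polynomial $F$ with scalar or vector coefficients, $\|F\|$ is the largest norm of a coefficient. For $u,v\in\mathbb R^2$, let $[u,v]=\det(u,v)$. The orthogonal projector onto a subspace $U$ is $\Pi_U$. Logarithms have base 2, and $C$ denotes absolute constants. Throughout, $p<d\le D$, $\mathbf P\in\mathbb R^{D\times d}$ and $\mathbf A=\mathbf P^T$.

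## Backgrounds

### Projections on Grassmann Manifold

The manifold $G(p,D)$ of $p$-dimensional subspaces of $\mathbb R^D$ carries the metric
$$\operatorname{dist}(U,U')=\|\Pi_U-\Pi_{U'}\|_F/\sqrt2 .$$
A data set consists of subspaces $H_i\in G(p,D)$ with labels $y_i\in\{0,1\}$. A matrix $\mathbf P$ is *feasible* if it has rank $d$ and $\dim\mathbf AH_i=p$ for all $i$.

**Definition 1** (*Accuracy and separability*). A triplet is any $(i,j,l)$ with $i\ne j$ and $y_i=y_j\ne y_l$. The accuracy $\operatorname{acc}(\mathbf P)$ is the fraction of triplets with
$$\operatorname{dist}(\mathbf AH_i,\mathbf AH_j)<\operatorname{dist}(\mathbf AH_i,\mathbf AH_l).$$
Let $\mathcal L_0,\mathcal L_1\subset\mathbb R^d$ be the coordinate subspaces indexed by $\{1,\dots,p-1,p+1\}$ and $\{1,\dots,p\}$. The data are *separable* if, for every $\varepsilon>0$, some feasible $\mathbf P$ has $\operatorname{dist}(\mathbf AH_i,\mathcal L_{y_i})\le\varepsilon$ for all $i$.

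Since $\operatorname{dist}(\mathcal L_0,\mathcal L_1)=1$, such a matrix orders every triplet with margin at least $1-4\varepsilon$.

**Definition 2** (*Conditioning*). Let $\mathbf H_i$ be an orthonormal basis of $H_i$, and let $\mathbf A\mathbf H_i=\mathbf Q_i\mathbf R_i$ be a QR decomposition. Put
$$\kappa_i(\mathbf P)=\|\mathbf P\|\,\|\mathbf R_i^{-1}\|,\qquad \mathbf T_i=\mathbf H_i\mathbf R_i^{-1}\mathbf R_i^{-T}\mathbf H_i^T,\qquad G_*=\max_{i,j}\|\mathbf T_i-\mathbf T_j\|^2 .$$

This $G_*$ is the constant of Luo et al. (2019) evaluated at $\mathbf P$. Their choices of norm change it by at most a factor polynomial in $D$. Both $\kappa_i$ and $\|\mathbf P\|^4G_*$ are invariant under rescaling of $\mathbf P$.

### Two Tools

**Lemma 1** (Basu and Roy 2010, Theorems 3 and 4 and Remark 1). Let $\mathcal S\subset\mathbb R^\nu$ be a nonempty set defined by a conjunction of polynomial equations and weak inequalities. Suppose they have degree at most $g$, where $g\ge2$, and $L$-bit integer coefficients. Then $\mathcal S$ contains a point of norm at most $2^{Lg^{O(\nu)}}$. If $\mathcal S$ is bounded, all its points obey this bound.

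The construction has integer parameters $N\ge5$, $k=C_0pN$ and $n\ge8k$, where $C_0$ is a large absolute constant. We write $a\lesssim b$ for $a\le n^{Ck}b$. We also use
$$\eta=n^{-C_1k},\qquad\delta=n^{-C_2k},$$
where $C_1$ and then $C_2$ are sufficiently large absolute integers. The constants hidden in $\lesssim$ never depend on $C_1$ or $C_2$.

**Lemma 2.** Let $F,F'$ be univariate polynomials of degree less than $2k$.

(a) $|F(z)|\lesssim\|F\|$ for $|z|\le2n$.

(b) $\|F\|\lesssim\max_{z\in J}|F(z)|$ for any set $J$ of more than $\deg F$ integers in $[1,2n]$. Hence $|F(z)|\gtrsim\|F\|$ at all but $2k$ integers in $[1,2n]$.

(c) If $F,F'$ are scalar, then $\|F\|\|F'\|\lesssim\|FF'\|$.

*Proof.* Part (a) is the triangle inequality, and it holds for any degree $O(k)$. Part (b) is Lagrange interpolation, whose denominators are nonzero integers. For (c), evaluate at an integer where the last assertion of (b) holds for both factors. ∎

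## Polynomial Data Sets on Grassmann Manifold

In this section and the next, $p\ge2$ and $D\ge p+20N$.

**Registers.** Identify $\mathbb R^p$, and also the first $p$ coordinates of $\mathbb R^D$, with the space $\mathcal P$ of polynomials in $X$ of degree less than $p$. For $\mathbf V\in\mathbb R^{p\times D}$, let $\mathbf V^\circ$ consist of its first $p$ columns. Call $\mathbf V$ *normalized* if $\mathbf V^\circ=\mathbf I$.

Given such a $\mathbf V$, the *reading* of a polynomial vector $x(s)\in\mathbb R[s]^D$ is the pair $\bar x(s)$ of values of $\mathbf Vx(s)\in\mathcal P$ at $X=s$ and $X=s+1$. Reading is $\mathbb R[s]$-linear. The vectors
$$a=s+1-X,\qquad b=X-s$$
have readings $\bar a=(1,0)$ and $\bar b=(0,1)$. We use two kinds of registers, each built on its own coordinate vectors outside $\mathcal P$.

A *shift register* is a single coordinate vector. Its possible readings are $(Y(s),Y(s+1))$ with $Y\in\mathcal P$.

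A *free register* is $\iota_0+s\iota_1+s^2\iota_2+s^3\iota_3$ for four coordinate vectors $\iota_i$. It can be given any reading $(Y_1,Y_2)$ of degree at most $p$. For degree at most $p-2$, take
$$\mathbf V\iota_1=Y_1(X)-Y_2(X-1),\qquad\mathbf V\iota_0=Y_1(X)-X\,\mathbf V\iota_1,\qquad \mathbf V\iota_2=\mathbf V\iota_3=0 .$$
A general pair is a sum of three such pairs multiplied by $1$, $s$ and $s^2$.

**Definition 3** (*Program*). A program is a list of vectors $f_j,g_j,r_j$ $(1\le j\le N)$ and $q_j$ $(1\le j\le2N-1)$ in $\mathbb Z[s]^D$, of degree at most $p+3$ and norm $\lesssim1$. The vectors $f_1,g_1$ are free registers whose coordinates occur in no other member of the list.

**The data set of a program.** Let $f,g,r,q$ be the interpolants of least degree in a second variable $t$, so that $f(s,j)=f_j(s)$ and so on. With $e=f_N$ and $M=3N$, put
$$w=b+t^Ma+t^{3M}f+t^{7M}e,\qquad h=g+t^Mf+t^{3M}q+t^{7M}r. \tag{1}$$
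Let $x_j=(X-s)(X-s-1)X^{j-1}$ for $1\le j\le p-2$, and let $x_{p-1}=w$. Now substitute $t=z$ and $s=z^{45N}$. For a suitable $C_0$, the degrees in $z$ of $x_1,\dots,x_{p-1},h,e$ sum to less than $k$.

For $z\in\mathcal I=\{n+1,\dots,2n\}$ and $y\in\{0,1\}$, give the label $y$ to
$$H_{z,y}=\operatorname{span}\big(x_1(z),\dots,x_{p-1}(z),\ h(z)+y\delta e(z)\big). \tag{2}$$
We call $H_{z,0}$ and $H_{z,1}$ *twins*. Lagrange polynomials on consecutive integers are integer-valued. So multiplying the last vector by $1/\delta$ gives spanning vectors with integer entries of $O(k\log n)$ bits.

**Lemma 3.** (a) The vectors in (2) span a parallelepiped of volume at least 1.

(b) For every row vector $\xi$, the restriction of $\xi$ to $\mathcal P$ has norm $\lesssim\max_j\|\xi x_j\|$.

(c) For each $y$, $\bigcap_{z\in\mathcal I}H_{z,y}=\{0\}$.

*Proof.* (a) Take the rows $X^2,\dots,X^{p-1}$ and the first coordinates of $f_1$ and $g_1$. This minor is block triangular and equals $\pm z^{3M}\Lambda(z)^2$, where $\Lambda$ is the Lagrange polynomial of the node 1 among $1,\dots,N$. It is a nonzero integer because $z>N$.

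(b) Up to sign, the coefficient vectors of the $x_j$ include $1$, $X$ and $X^{j+1}-X^j$ for $1\le j\le p-2$.

(c) The four $g_1$-coordinates of a common vector are proportional to $(1,s,s^2,s^3)$ for every $z$, so they vanish. The vector therefore never uses the last basis vector. The $f_1$-coordinates show in the same way that it never uses $w$. It is then an element of $\mathcal P$ with $n\ge p$ distinct roots. ∎

**Two determinants.** For $\mathbf V\in\mathbb R^{p\times D}$, define
$$F_{\mathbf V}=\det\mathbf V(x_1,\dots,x_{p-1},h),\qquad\Gamma_{\mathbf V}=\det\mathbf V(x_1,\dots,x_{p-1},e).$$
Both have degree less than $45N$ in $t$, so their norms are the same as polynomials in $(s,t)$ and in $z$. If $\mathbf V$ is normalized, reduction modulo $(X-s)(X-s-1)$ gives
$$F_{\mathbf V}=\pm[\bar w,\bar h],\qquad\Gamma_{\mathbf V}=\pm[\bar w,\bar e]. \tag{3}$$

**Definition 4.** A program is *solvable* if, for some $\mathbf V$, we have $F_{\mathbf V}=0$ and $\Gamma_{\mathbf V}$ is a nonzero constant. For $\omega\ge0$, it is *$\omega$-rigid* if every $\mathbf V$ satisfies
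$$\|F_{\mathbf V}\|<\eta\|\Gamma_{\mathbf V}\|\quad\Longrightarrow\quad\|\Gamma_{\mathbf V}\|\le\omega\,|\det\mathbf V^\circ|. \tag{4}$$

It suffices to check (4) for normalized $\mathbf V$. Indeed, multiplying $\mathbf V$ by $(\mathbf V^\circ)^{-1}$ rescales all terms equally, the hypothesis is an open condition, and the conclusion is a closed one.

To prove solvability, we will choose polynomials $c_1(s),\dots,c_N(s)$ such that $c_N=\tau$ is a nonzero constant. Let $c(s,t)$ be their interpolant, and suppose that a normalized $\mathbf V$ has the readings
$$\bar f_j=c_j\bar a,\qquad\bar g_j=c_j\bar b,\qquad\bar r_j=\tau c_j\bar a,\qquad\bar q_j=c(s,j)^2\,\bar a. \tag{5}$$
Then $\bar h=c\,\bar w$ and $[\bar w,\bar e]=-\tau$, so the program is solvable. The next lemma is a stable converse.

**Lemma 4.** Let $\mathbf V$ be normalized and let $E=\|F_{\mathbf V}\|$. For each integer $s\in[1,2n]$ there are reals $c_j=c_j(s)$, $1\le j\le N$, such that
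$$|\bar f_j-c_j\bar a|\lesssim E,\qquad|\bar g_j-c_j\bar b|\lesssim E,\qquad|\bar q_j-c_j^2\bar a|\lesssim E(1+|c_j|). \tag{6}$$
Moreover, $\|\Gamma_{\mathbf V}\|\lesssim E+\max_s|c_N(s)|$.

*Proof.* Fix $s$ and omit the bars. Following (1), pair each $u\in\{b,a,f,e\}$ with a vector $u^+$:
$$b^+=g,\qquad a^+=f,\qquad f^+=q,\qquad e^+=r.$$
Each $[u,v^+]+[v,u^+]$ has degree less than $M$ in $t$. The ten sums of two members of $\{0,1,3,7\}$ are distinct. So these polynomials occupy disjoint blocks of coefficients of $[w,h]$, up to a factor 2 when $u=v$. At each integer $t\in[1,2N]$, their absolute values are therefore at most some $B\lesssim E$.

Fix such a $t$, and choose $u_1,u_2$ among the four vectors to maximize $|[u_1,u_2]|$. The maximum is positive because $[a,b]=1$. By Cramer's rule, each of the four vectors is a combination of $u_1,u_2$ with coefficients in $[-1,1]$.

Put $c=[u_1,u_2^+]/[u_1,u_2]$ and $v'=v^+-cv$. We still have $|[u,v']+[v,u']|\le B$, and now $[u_1,u_2']=0$. Hence $|[u_i,u_j']|\le B$ for $i,j\in\{1,2\}$. This gives in turn $|[v,u_j']|\le2B$, then $|[u_j,v']|\le3B$, and finally
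$$|[u,v^+-cv]|\le6B\qquad\text{for all }u,v\in\{b,a,f,e\}. \tag{7}$$
Taking $t=j$ and $u\in\{a,b\}$ proves (6).

Next take $v=a$ and $u\in\{f,e\}$ in (7). We get $|c[f,a]|\le6B$ and $|[e,f]-c[e,a]|\le6B$. Eliminating $c$ gives
$$|[e,f]\,[f,a]|\le6B\big(|[f,a]|+|[e,a]|\big).$$
This holds at $2N$ values of $t$, and $[e,a]$ is the value of $[f,a]$ at $t=N$. By Lemma 2, as polynomials in $t$,
$$\|[e,f]\|\,\|[f,a]\|\lesssim E\,\|[f,a]\|.$$
If $[f,a]=0$ identically, then $[e,f]=0$ as well. So $\|[e,f]\|\lesssim E$ in either case. Thus the coefficients of
$$[w,e]=[b,e]+t^M[a,e]+t^{3M}[f,e]$$
are $\lesssim E+|c_N(s)|$. Interpolation in $s$ completes the proof. ∎

## Lower Bounds on the Conditioning

We first translate solvability and rigidity into statements about projections. We then exhibit a program with both properties.

**Lemma 5.** The data set of a solvable program is separable.

*Proof.* Let $\mathbf V$ witness solvability, and let $\mathcal X_z$ be the span of the $x_j(z)$. The matrix $\mathbf V(x_1,\dots,x_{p-1},e)$ is invertible at every $z$. After multiplying $\mathbf V$ on the left by a generic matrix, its first $p-1$ rows are invertible on $\mathcal X_z$ for all $z\in\mathcal I$.

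Since $F_{\mathbf V}=0$, some $\tilde h_z\in h(z)+\mathcal X_z$ has $\mathbf V\tilde h_z=0$. It is nonzero by Lemma 3(a). Also, some $\tilde e_z\in e(z)+\mathcal X_z$ is mapped by $\mathbf V$ to a nonzero multiple of the $p$-th coordinate vector. Choose a row vector $\xi$ with $\xi\tilde h_z\ne0$ for all $z\in\mathcal I$.

Let the rows of $\mathbf A_\zeta$ be the first $p-1$ rows of $\mathbf V$, then $\zeta$ times its last row, then $\zeta^2\xi$, and then zeros. As $\zeta\to0$:

- $\mathbf A_\zeta\mathcal X_z$ tends to the span of the first $p-1$ coordinate vectors;
- $\zeta^{-2}\mathbf A_\zeta\tilde h_z$ is a fixed nonzero multiple of coordinate vector $p+1$;
- $\zeta^{-1}\mathbf A_\zeta(\tilde h_z+\delta\tilde e_z)$ tends to a nonzero multiple of coordinate vector $p$.

Hence $\mathbf A_\zeta H_{z,y}\to\mathcal L_y$. An arbitrarily small perturbation gives rank $d$. ∎

**Lemma 6.** For the data set of an $\omega$-rigid program, every feasible $\mathbf P$ satisfies one of the following.

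(i) $\operatorname{acc}(\mathbf P)\le\frac12+Ck/n$, and $\operatorname{dist}(\mathbf AH_{z,0},\mathbf AH_{z,1})\le1/n$ for all but $4k$ values of $z$.

(ii) $\omega>0$, and $\kappa_i(\mathbf P)\gtrsim\omega^{-1/p}$ for every member of one class.

*Proof.* Consider the exterior products
$$u_y=\mathbf Ax_1\wedge\dots\wedge\mathbf Ax_{p-1}\wedge\mathbf A(h+y\delta e).$$
They are polynomials in $z$ of degree less than $k$. Fix $y$ with $\|u_y\|\le\|u_{1-y}\|$, and write
$$u=u_y,\qquad U_z=\mathbf AH_{z,y},\qquad U_z'=\mathbf AH_{z,1-y},$$
$$\psi_z=\operatorname{dist}(U_z,U_z'),\qquad\rho_{zz'}=\operatorname{dist}(U_z,U_{z'}).$$
Call $z\in\mathcal I$ *typical* if $|u_0(z)|\gtrsim\|u_0\|$ and $|u_1(z)|\gtrsim\|u_1\|$, with the constant of Lemma 2(b). All but $4k$ values are typical.

Take a typical $z$ with $\psi_z>0$. Choose an orthonormal basis $o_1,\dots,o_p$ of $U_z$ whose first $p-1$ vectors span $U_z\cap U_z'$. Let $\nu$ be a unit normal to $U_z$ inside $U_z+U_z'$. Let $\mathbf V$ have rows $o_i^T\mathbf A$, and obtain $\mathbf V_i$ by replacing row $i$ with $\nu^T\mathbf A$. Put
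$$F=F_{\mathbf V}+y\delta\Gamma_{\mathbf V},\qquad F_i=F_{\mathbf V_i}+y\delta\Gamma_{\mathbf V_i},\qquad\chi=|\Gamma_{\mathbf V_p}(z)|.$$
The twins have one nonzero principal angle, and $F_p(z)=0$. Therefore
$$\psi_z=\frac{\delta\chi}{|u_{1-y}(z)|}\lesssim\frac{\delta\chi}{\|u\|}, \tag{8}$$
and in particular $\chi>0$. Also, $\rho_{zz'}^2=\operatorname{trace}((\mathbf I-\Pi_{U_z})\Pi_{U_{z'}})$. By Hadamard's inequality,
$$\rho_{zz'}\ge|\Pi_{U_{z'}}\nu|\ge\frac{|F_i(z')|}{|u(z')|}\qquad(1\le i\le p). \tag{9}$$
By Lemma 2(a), we can fix $\eta'=\eta n^{-Ck}$ such that always $\eta'\chi\le\frac\eta2\|\Gamma_{\mathbf V_p}\|$.

*Case 1: some such $z$ has $\max_i\|F_i\|<\eta'\chi$.* Since $\delta\le\eta/2$, the hypothesis of (4) holds for $\mathbf V_p$. Choose $j$ to maximize $\|\nu^T\mathbf Ax_j\|$. Rigidity, Hadamard's inequality and Lemma 3(b) give
$$0<\chi\lesssim\omega\,|\det\mathbf V_p^\circ|\lesssim\omega\|\mathbf A\|^{p-1}\|\nu^T\mathbf Ax_j\|. \tag{10}$$
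Apply the $p+1$ rows $o_1^T\mathbf A,\dots,o_p^T\mathbf A,\nu^T\mathbf A$ to the columns $x_1,\dots,x_{p-1},h+y\delta e,x_j$. The determinant vanishes because a column is repeated. Expanding along the last column gives the polynomial identity
$$F\cdot\nu^T\mathbf Ax_j=\sum_{i=1}^p\pm F_i\cdot o_i^T\mathbf Ax_j .$$
The right side has norm $\lesssim\chi\|\mathbf A\|$. By Lemma 2(c) and (10), $\|F\|\lesssim\omega\|\mathbf A\|^p$. Since $z$ is typical, every $z'\in\mathcal I$ satisfies
$$|u(z')|\lesssim|u(z)|=|F(z)|\lesssim\omega\|\mathbf A\|^p .$$
By Lemma 3(a), the product of the singular values of $\mathbf A$ on $H_{z',y}$ is at most $|u(z')|$. This proves (ii).

*Case 2: every such $z$ has $\max_i\|F_i\|\ge\eta'\chi$.* By (9) and Lemma 2, $\rho_{zz'}\gtrsim\eta\chi/\|u\|$ for all but $2k$ values of $z'$. Together with (8), this gives a number $0<\theta\lesssim\delta/\eta$ such that, for every typical $z$,
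$$\psi_z\le\theta\rho_{zz'}\qquad\text{for all but }2k\text{ values of }z'. \tag{11}$$
Distances are at most $\sqrt p$, so the second assertion of (i) follows.

It remains to exclude near ties, which tiny differences between twins could decide. Fix a typical $z$ and any $z'$. Say that $z''$ *ties* if
$$|\rho_{zz'}-\rho_{zz''}|<2\theta(\rho_{zz'}+\rho_{zz''}).$$
A tie implies $\rho_{zz'}>0$ and $|\rho_{zz''}^2-\rho_{zz'}^2|\le20\theta\rho_{zz'}^2$. Consider
$$Q(z'')=(\rho_{zz''}^2-\rho_{zz'}^2)\,|u(z'')|^2 .$$
We have $\rho_{zz''}^2=p-\sum_i|\Pi_{U_{z''}}o_i|^2$ for an orthonormal basis $o_i$ of $U_z$. Moreover, $|\Pi_{U_{z''}}o_i|\,|u(z'')|$ is the norm of the contraction of $u(z'')$ with $o_i$. So $Q$ is a quadratic form in $u(z'')$, and hence a polynomial of degree less than $2k$.

If there were $2k$ ties, Lemma 2 would give
$$\rho_{zz'}^2\|u\|^2\lesssim|Q(z)|\lesssim\theta\rho_{zz'}^2\|u\|^2 .$$
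This is impossible for large $C_2$.

Consequently, all but $O(kn^2)$ triples $(z,z',z'')$ have distinct entries, have no tie, and satisfy (11) for each of $(z,z')$, $(z',z)$, $(z,z'')$ and $(z'',z)$. For such a triple, replacing subspaces by their twins changes $\rho_{zz'}$ and $\rho_{zz''}$ by factors in $[1-2\theta,1+2\theta]$.

If $\rho_{zz'}\ge\rho_{zz''}$, the triplet with anchor at $z$, same-class point at $z'$ and other-class point at $z''$ is therefore not satisfied, whatever the anchor's label. Pairing each triplet with the one that exchanges $z'$ and $z''$ proves (i). ∎

**Lemma 7.** (a) If $K\ge1$, $\rho\ge0$ and $\rho^2\le K+\rho(1+\rho)/10$, then $\rho^2\le5K/4$.

(b) Let $0\le\beta\le\min(1,|\tau|)/10$. Suppose that
$$|\alpha_0|\le\tfrac43,\qquad|4\alpha_{i+1}-\alpha_i^2|\le\beta(1+|\alpha_i|)\quad(0\le i<m),\qquad|\tau-\alpha_m|\le\beta .$$
Then $|\tau|\le7\cdot3^{-2^m}$.

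*Proof.* For (a), either $\rho\le1$ or $\rho(1+\rho)\le2\rho^2$. For (b), put $b_i=4\cdot3^{-2^i}\le4/3$. If $|\alpha_i|\le b_i+3\beta$, then
$$4|\alpha_{i+1}|\le b_i^2+\beta(1+7b_i+12\beta)\le4b_{i+1}+12\beta .$$
By induction, $|\tau|\le b_m+4\beta\le b_m+0.4|\tau|$. ∎

**Lemma 8.** Let $S=\lfloor p/2\rfloor$ and $m=S(N-3)$. There is a solvable program that is $\omega$-rigid with $\omega\lesssim2^{-2^m}$.

*Proof.* Let $Z(s)=\prod_{i=1}^S(s-i)$. Take shift registers $\iota,\iota'$ and free registers $v_0,\dots,v_{N-2}$, and define
$$\begin{aligned}
q_j&=4f_{j+1}+Zv_j\quad(2\le j\le N-2),&\qquad g_{N-1}&=\iota'-f_2,\\
f_N&=f_{N-1}+(s-S)v_0,& g_N&=\iota-f_N,\\
q_1&=a-q_2-q_N+Zv_1.
\end{aligned} \tag{12}$$
All other members of the program are free registers. This uses $4(5N-3)+2\le20N$ coordinates.

The first line of (12) performs $N-3$ squarings at each $s=1,\dots,S$ and passes the result to $s+1$. The second line copies the final result to every $s$. The third line keeps the initial and final values bounded.

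*Solvability.* Put $\alpha_0=1/2$, $\alpha_{i+1}=\alpha_i^2/4$ and $\tau=\alpha_m$. Choose $Y$ of degree at most $S<p$ with $Y(s)=\alpha_{(s-1)(N-3)}$ for $1\le s\le S+1$. Set
$$c_2=Y(s),\qquad c_{N-1}=Y(s+1),\qquad c_N=\tau .$$
Choose the other $c_j$, of degree less than $S$, so that for $1\le s\le S$,
$$c_j(s)=\alpha_{(s-1)(N-3)+j-2}\quad(3\le j\le N-2),\qquad c_1(s)=\sqrt{1-c_2(s)^2-\tau^2}.$$
Set $\mathbf V\iota=\tau$ and $\mathbf V\iota'=Y$. Give the free members of the program the readings (5), and set
$$\bar v_0=\frac{\tau-c_{N-1}}{s-S}\,\bar a,\qquad\bar v_1=\frac{c_1^2+c_2^2+\tau^2-1}{Z}\,\bar a,\qquad\bar v_j=\frac{c_j^2-4c_{j+1}}{Z}\,\bar a\quad(j\ge2).$$
All these readings are polynomials of degree at most $2S\le p$, so they can be realized. By (12), the remaining members also satisfy (5).

*Rigidity.* Let $\mathbf V$ be normalized with $E=\|F_{\mathbf V}\|<\eta\|\Gamma_{\mathbf V}\|$. Take $c_j(s)$ from Lemma 4 and put $\tau=c_N(S)$. The vectors $f_N+g_N$ and $f_2+g_{N-1}$ are shift registers. Comparing the second coordinate of their readings at $s$ with the first at $s+1$ gives
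$$|c_N(s+1)-c_N(s)|\lesssim E,\qquad|c_2(s+1)-c_{N-1}(s)|\lesssim E. \tag{13}$$
Thus $|c_N(s)-\tau|\lesssim E$ for all integers $s\in[1,2n]$, and Lemma 4 gives $\|\Gamma_{\mathbf V}\|\lesssim E+|\tau|$. For large $C_1$, it follows that
$$\|\Gamma_{\mathbf V}\|\lesssim|\tau|,\qquad E\lesssim\eta|\tau|. \tag{14}$$

Let $\rho$ be the norm of $(c_1(1),c_2(1),c_N(1))$, so that $|\tau|\le2\rho$. The last line of (12) at $s=1$, together with (6), gives $|\rho^2-1|\lesssim\eta\rho(1+\rho)$. By Lemma 7(a), $|c_2(1)|\le4/3$ and $|\tau|\le3$.

Now list the numbers $c_j(s)$, for $1\le s\le S$ and $2\le j\le N-2$, in lexicographic order of $(s,j)$. Call them $\alpha_0,\dots,\alpha_{m-1}$, and put $\alpha_m=c_{N-1}(S)$. By (6), (12) and (13), they satisfy the hypotheses of Lemma 7(b) with some $\beta\lesssim\eta|\tau|$. Hence $\|\Gamma_{\mathbf V}\|\lesssim|\tau|\le7\cdot3^{-2^m}$. ∎

**Theorem 1.** Let $2\le p<d\le D$, $D\ge p+400$ and $n\ge CpD$. There is a separable data set in $G(p,D)$ with $n$ subspaces per class, given by integer bases with entries of $O(pD\log n)$ bits, that has the following property. Every feasible $\mathbf P$ with $\operatorname{acc}(\mathbf P)>\frac12+CpD/n$ satisfies
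$$\min\big\{\log\kappa_i(\mathbf P),\ \log(\|\mathbf P\|^4G_*)\big\}\ \ge\ 2^{\,p(D-p)/100}-Cp^2D^2\log n \tag{15}$$
for at least half of the indices $i$.

*Proof.* Take $N=\lfloor(D-p)/20\rfloor$ and the program of Lemma 8. Then $k=O(pD)$ and $m\ge p(D-p)/75$, so $2^m/p\ge2^{p(D-p)/100}$. Lemmas 5 and 6 give separability and the bound on $\kappa_i$.

For such an $i$, choose a unit vector $v\in H_i$ with $|\mathbf Av|=\|\mathbf A\|/\kappa_i$. For all $j$ and $x$,
$$x^T\mathbf T_jx=\max_{0\ne v'\in H_j}\frac{\langle x,v'\rangle^2}{|\mathbf Av'|^2}.$$
Taking $x$ along $(\mathbf I-\Pi_{H_j})v$ gives
$$\|\mathbf A\|^2\,\|\mathbf T_i-\mathbf T_j\|\ge\kappa_i^2\,|(\mathbf I-\Pi_{H_j})v|^2 .$$

By Lemma 3(c), some $p+1$ data subspaces have zero intersection. For their integer bases $\mathbf B_j$, stack the matrices $\det(\mathbf B_j^T\mathbf B_j)(\mathbf I-\Pi_{H_j})$. The result has rank $D$ and integer entries of $O(p^2D\log n)$ bits. The product of its singular values is at least 1, so the least of them is at least $2^{-O(p^2D^2\log n)}$. Hence $|(\mathbf I-\Pi_{H_j})v|\ge2^{-O(p^2D^2\log n)}$ for some $j$, which proves (15). ∎

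## Upper Bounds and Computational Complexity

**Theorem 2.** Let the data have integer bases with $L$-bit entries, let $\mathbf P$ be feasible, and let $0<\varepsilon<1/2$. There is a feasible $\mathbf P'$ such that, for all $i$, $\operatorname{dist}(\mathbf P'^TH_i,\mathbf P^TH_i)\le\varepsilon$ and
$$\log\kappa_i(\mathbf P')\le\big(L+\log\tfrac1\varepsilon\big)(2p)^{O(dD)} .$$
For $p=1$, the right side can be replaced by $O(D^2(L+\log D)+D\log\frac1\varepsilon)$.

*Proof.* It suffices to achieve distance $\varepsilon/2$ without requiring rank $d$, since a small perturbation restores the rank.

Let $\mathbf B_i$ be the integer bases. Choose dyadic matrices within $\varepsilon/(4d)$ of the projectors $\Pi_{\mathbf AH_i}$ in each entry. For an unknown $\mathbf A'$, require that $\det(\mathbf B_i^T\mathbf A'^T\mathbf A'\mathbf B_i)\ge1$, and that $\Pi_{\mathbf A'H_i}$ be within $\varepsilon/(4d)$ of the corresponding dyadic matrix in each entry.

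After clearing denominators, these are weak inequalities of degree $2p$ in $dD$ variables. Their coefficients have $O(p(L+\log D)+\log\frac1\varepsilon)$ bits. A large multiple of $\mathbf A$ satisfies them, so Lemma 1 gives a solution with $\log\|\mathbf A'\|$ within the stated bound. The determinant condition gives $\kappa_i\le\|\mathbf A'\|^p\|\mathbf B_i\|^p$.

Now let $p=1$, with integer generators $h_i$. Sort them by increasing $|\mathbf Ah_i|$ and greedily select a basis $b_1,b_2,\dots$ of their span. Put
$$s_j=|\mathbf Ab_j|,\qquad B=(D2^L)^D,\qquad T=2DB/\varepsilon .$$
Define $s_1'=1$ and $s_{j+1}'/s_j'=\min(s_{j+1}/s_j,T)$. Let $\mathbf A'b_j=(s_j'/s_j)\mathbf Ab_j$, and let $\mathbf A'$ vanish on the orthogonal complement. Then $\|\mathbf A'\|\le DT^DB$.

Each $h_i$ can be written as $\sum_{j\le J}\lambda_jb_j$ with $|\mathbf Ah_i|\ge s_J$. By Cramer's rule, $|\lambda_j|\le B$. For $j\le J$, the ratios $s_j/s_J$ and $s_j'/s_J'$ are either equal or both at most $1/T$. Thus
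$$|\mathbf Ah_i/s_J-\mathbf A'h_i/s_J'|\le DB/T=\varepsilon/2 .$$
The two lines are therefore within $\varepsilon/2$, and $|\mathbf A'h_i|\ge1/2$. The bound on $\kappa_i$ follows. ∎

For separable data of bit size polynomial in $D$, the worst-case value of $\log\log\max_i\kappa_i$ needed to reach 51% accuracy thus lies between $\Omega(p(D-p))$ and $O(dD\log p)$ when $p\ge2$. For fixed $p$ and $d$ it is $\Theta(D)$.

**Theorem 3.** Fix $p<d$ and $0<\gamma<1/2$. Given a data set with integer bases, consider the promise problem of distinguishing the following cases.

- YES: the data are separable.
- NO: every feasible $\mathbf P$ has $\operatorname{acc}(\mathbf P)\le\frac12+\gamma$.

This problem is $\exists\mathbb R$-complete if $p\ge2$, and it is in NP if $p=1$.

*Proof.* The existence of a feasible $\mathbf P$ with accuracy 1 separates the two cases. It is an existential statement about $\mathbf P$, a left inverse of $\mathbf P$, and the matrices $\mathbf Q_i,\mathbf R_i,\mathbf R_i^{-1}$ of the projected integer bases. So the problem is in $\exists\mathbb R$.

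For $p=1$, the preceding proof with $\varepsilon=1/100$ gives $\log\|\mathbf A'\|$ polynomial and $|\mathbf A'h_i|\ge1/2$. Rounding $\mathbf A'$ to a full-rank matrix of polynomial bit size yields a certificate.

For hardness we reduce from ETR-INV, which is $\exists\mathbb R$-complete (Abrahamsen, Adamaszek, and Miltzow 2018). It asks whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[1/2,2]$. We transform an instance in three steps.

1. Replace each $xy=1$ by $u=x+y$, $v=x-y$, $u^2=u'$, $v^2=v'$ and $u'-v'=4$, using four new variables.
2. Add a variable $\alpha_0$ with the equation $\alpha_0=1$.
3. Write the linear equations and range constraints as inequalities $\ell\ge0$ with integer coefficients. Replace each by $c^2=\ell$ with a new variable $c$.

The resulting *core system* has $N_0$ variables and is solvable exactly when the instance is. Its equations have the form $c_j^2=\ell_j(c)$, with distinct left sides and affine forms $\ell_j$ with bounded coefficients. Its solutions lie in $[-16,16]^{N_0}$. Put $K=256N_0+1$, and let $\Psi$ be the sum of its squared residuals.

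If there is no solution, the set $\{(c,u):|c|^2\le2K,\ u\Psi(c)=1\}$ is bounded. By Lemma 1, for $m=CN_0$,
$$\Psi(c)\ge2^{-2^m}\qquad\text{whenever }|c|^2\le2K. \tag{16}$$

Append new variables $\alpha_1,\dots,\alpha_m$ with the equations $\alpha_i^2=4\alpha_{i+1}$. Number all variables $c_2,\dots,c_N$, with $c_N=\alpha_m$. Define a program as follows. For each equation $c_j^2=\ell_j(c)$, obtain $q_j$ from $\ell_j$ by substituting $a$ for 1 and $f_i$ for $c_i$. Put
$$q_1=Ka-\sum_{j=2}^Nq_j .$$
All other members are free registers. Take $D=\max(d,p+20N)$ and $n=\lceil Ck/\gamma\rceil$. The data set (2) is computable in polynomial time.

Suppose that the instance has a solution. Extend it to $c_2,\dots,c_N$, and put $c_1=(K-\sum_{j\ge2}c_j^2)^{1/2}$. Then $c_N\ne0$, and the constant readings (5) can be realized. The data are separable by Lemma 5.

Suppose that the instance has no solution. We claim that the program is $0$-rigid. Otherwise, some normalized $\mathbf V$ has $E=\|F_{\mathbf V}\|<\eta\|\Gamma_{\mathbf V}\|$. In Lemma 4, choose $s$ to maximize $|c_N(s)|$, and put $c_j=c_j(s)$ and $\tau=c_N$. Then $E\lesssim\eta|\tau|$, as in (14).

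With $\rho=|(c_1,\dots,c_N)|$, the definition of $q_1$ and (6) give $|\rho^2-K|\lesssim\eta\rho(1+\rho)$. By Lemma 7(a), $\rho^2\le2K$. By (6) again, every equation has residual $\lesssim\eta|\tau|$. For large $C_1$, the absolute residuals sum to at most $\min(1,|\tau|)/10$.

In particular $|\alpha_0|\le4/3$, so Lemma 7(b) applies and gives
$$\Psi\le(|\tau|/10)^2<2^{-2^m}.$$
This contradicts (16) and proves the claim. By Lemma 6, the data form a NO instance. ∎

## Discussions

**The robust objective.** Let $\varphi$ be even, nonnegative and Lipschitz on $[-1,1]$, with $\varphi(0)=0$. Let $\Delta_{ij}$ be the sum of $\varphi$ over the entries of $\Pi_{\mathbf AH_i}-\Pi_{\mathbf AH_j}$. The choice $\varphi(x)=x^2$ gives the unweighted distance. The choice $\varphi(x)=w_\Omega(x)^2x^2$ gives the logistic weighting of Luo et al. (2019). For $v,\mu>0$, let $\mathcal R(\mathbf P)$ be the average over triplets of
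$$\Delta_{ij}/v+\mu[1+\Delta_{ij}-\Delta_{il}]_+ .$$
Values arbitrarily close to $\mu$ are always available, because matrices close to a generic one of rank $p$ collapse all the data.

**Corollary 1.** On the data of Theorem 1, $\inf\mathcal R\le\mu[1-2\varphi(1)]_+$. Every feasible $\mathbf P$ with $\mathcal R(\mathbf P)<\mu(1-C'pD/n)$ satisfies (15) for at least half of the indices, where $C'$ depends only on $\varphi$ and $d$. For $\varphi(x)=x^2$, fixed $2\le p<d$ and fixed $\gamma\in(0,1)$, it is $\exists\mathbb R$-hard to distinguish $\inf\mathcal R=0$ from $\inf\mathcal R\ge(1-\gamma)\mu$.

*Proof.* On separable data, $\Delta$ can be made to approach $0$ within classes and $2\varphi(1)$ between them. In alternative (i) of Lemma 6, replacing $l$ by its twin shows that the averages of $\Delta_{il}$ and $\Delta_{ij}$ differ by $O_{\varphi,d}(k/n)$. Since $[x]_+\ge x$, we then have $\mathcal R\ge\mu(1-O_{\varphi,d}(k/n))$. Apply these facts to the programs of Theorems 1 and 3. ∎

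**The generalization bound.** If $\mathcal R(\mathbf P)+\lambda\|\mathbf P\|_F^2\le\mu$, then $G_*/\lambda^2\ge\|\mathbf P\|^4G_*/\mu^2$. Consider the uniform distribution on our data, with $n$ polynomial in $D$. For any such $\mathbf P$ that improves on collapse by a constant, a bound proportional to $G_*/\lambda^2$ over the square root of the sample size is vacuous until the sample is doubly exponentially large.

This is not a statistical obstruction. Each triplet comparison is the sign of a polynomial of degree $O(p)$ in $\mathbf P$, so the comparisons have VC dimension $O(dD\log2p)$ (Goldberg and Jerrum 1995).

**Limitations.** The examples are worst-case. Their entries have polynomially many bits, so twins are exponentially close in the input. The two classes are separated in one principal angle. The hardness result concerns linear Grassmann projections and does not rule out other classifiers.

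## Conclusions

For subspaces of dimension at least two, a constant margin does not guarantee a well-conditioned Grassmann projection. Merely beating chance can require doubly exponential conditioning, and the corresponding gap problem is $\exists\mathbb R$-complete. For lines, singly exponential conditioning suffices on separable data and the problem is in NP. When $p$ or $d$ grows, the gap between $p(D-p)$ and $dD\log p$ in the top exponent remains open.
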